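# HALOS: WHAT CAN BE APPROXIMATED WITH RIDGE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Projection pursuit, networks with one hidden layer and additive multi-index models all fit a regression surface by a sum of functions of a few linear forms. Candès [*Ann. Statist.* **31** (2003) 1561–1599] asked which surfaces suit such sums and gave sufficient conditions in terms of ridgelets. Necessary conditions are harder, because freely chosen terms may be huge and cancel.

This article gives a necessary and sufficient condition. To each finite family of projections we attach a set of frequencies, its *halo*. A function is approximated at a given algebraic rate by $n$ ridge functions if and only if the norm of its transform outside the best halo of size $n$ decays at that rate. This holds for projections of any rank in any dimension, with no smoothness assumption, no bound on the terms and no logarithmic loss. It covers every square integrable function under Gaussian design and every compactly supported one under uniform design.

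Rates therefore depend only on the modulus of the transform. We describe halos explicitly for Gaussian design in the plane, and we find the minimax rate of estimation over the approximation classes up to a logarithm. We also show that real projections can imitate complex ones. As a result, an expanding ball is approximated by $n$ functions of two linear forms at the exact rate $n^{-1/2}$, whereas the exponent of thresholding and of greedy pursuit is at most $1/3$.

*Key words and phrases.* Ridge functions, projection pursuit, multi-index models, inverse theorems, plurisubharmonic functions, minimax estimation.

**1. Introduction.** Projection pursuit regression [Friedman and Stuetzle (1981)] fits observations $Y_i=f(X_i)+\varepsilon_i$, $X_i\in\mathbb R^d$, with a sum

$$g(x)=\sum_{i=1}^n g_i(A_i^Tx).\tag{1.1}$$

Each $A_i$ is a real $d\times\ell$ matrix, $1\le \ell<d$, and the profiles $g_i$ are arbitrary. When $\ell=1$, these sums include all networks with $n$ hidden neurons, whatever the activation. When $\ell\ge2$, they are additive multi-index models. We call the terms ridge functions in both cases.

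No method of fitting can have an error smaller than

$$E_n(f)=\inf_g\|f-g\|,\qquad E_0(f)=\|f\|.$$

The norm is the $L_2$ norm of the design distribution, and the infimum runs over all sums (1.1) with square integrable terms. Our subject is the behavior of $E_n(f)$ for an individual $f$.

1.1. *Earlier work.* The worst case over a Sobolev ball of order $s$ is $n^{-s/(d-\ell)}$; see Maiorov (1999) for $\ell=1$ and Geuchen, Salanevich, Schavemaker and Voigtlaender (2024) in general. Candès (2003) found classes of spatially inhomogeneous functions over which thresholding in a fixed frame of ridge functions is nearly minimax.

Sharp results on individual functions have relied on special structure. Donoho and Johnstone (1989) studied Gaussian design in the plane and found that angular smoothness helps. On the disc, Oskolkov (1999) showed that free directions gain nothing in order for radial functions and gain a great deal for harmonic ones. Konovalov, Leviatan and Maiorov (2008) treated radial functions in higher dimensions.

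Eldan and Shamir (2016) and Venturi, Jelassi, Ozuch and Bruna (2022) derived lower bounds from the Fourier energy of $f$ near lines. They use heavy-tailed densities with a bandlimited square root, which confine the spectrum of (1.1) to tubes regardless of cancellation. The recent inverse theorems of Liu, Mao, Siegel and Xu (2026) concern a fixed activation and prescribed inner parameters.

1.2. *Problems.* We take up three questions suggested by Candès (2003).

1. *Which surfaces?* One would like a condition on $f$ equivalent to $E_n(f)=O(n^{-\alpha})$. We know of no published condition of this kind, even for $d=2$.
2. *Can optimization beat a stable expansion?* Section 6 of that paper suggests that, for curved edges, slow convergence is the fault of ridge functions and not of thresholding. Is this a general principle?
3. *What is the statistical price?* How well can $f$ be estimated when its approximation rate is known and its projections are not?

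1.3. *Overview.* Section 2 defines halos and states the main theorem, which answers the first question. The proof is in Section 3, and Section 4 describes the shape of halos. Section 5 shows that the principle in the second question fails for $\ell=2$. Section 6 answers the third question. Two general lemmas are proved in the Appendix.

Throughout, $q=d-\ell$. Functions may be complex valued; for real $f$ this does not change $E_n(f)$. The letters $c,C$ denote positive constants that depend on $d$ and on the other fixed data of a statement.

**2. Halos.**

2.1. *Two designs.* Each design comes with a measure space $\mathcal X\subset\mathbb C^d$, an isometry $S$ into $L_2(\mathcal X)$ and a weight $\Phi$ on $\mathbb C^d$.

*Uniform design.* Let $Q=(0,1)^d$, $e_\xi(x)=e^{i\xi^Tx}$ and $\hat f(z)=\int f(x)e^{-iz^Tx}dx$. We take the lattice $\mathcal X=\Lambda=2\pi\mathbb Z^d$ with counting measure, and put

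$$Sf(k)=\hat f(k),\qquad \Phi(z)=|\operatorname{Im}z|.$$

For open $\Omega\subset Q$, we write $E_n(f;\Omega)$ for the error in $L_2(\Omega)$.

*Gaussian design.* Let $\gamma$ be the standard normal law on $\mathbb R^d$, and let

$$\mathcal Bf(z)=\int f(x)e^{z^Tx-z^Tz/2}\,d\gamma(x).$$

This transform maps $L_2(\gamma)$ unitarily onto the entire functions that are square integrable against $\pi^{-d}e^{-|z|^2}$ [Bargmann (1961)]. We take $\mathcal X=\mathbb C^d$ with $\pi^{-d}$ times Lebesgue measure, and put

$$Sf(z)=\mathcal Bf(z)e^{-|z|^2/2},\qquad \Phi(z)=|z|^2/2.$$

Here $|Sf|^2$ is a spectrogram, in which $\operatorname{Re}z$ records position and $\operatorname{Im}z$ frequency.

2.2. *The definition.* A *system* $U$ is a finite collection of distinct $\ell$-dimensional subspaces $L_i\subset\mathbb R^d$, with integer multiplicities $m_i\ge1$. Its *size* is $|U|=\sum m_i^q$. It is *simple* if all $m_i=1$. Multiplying the multiplicities by a positive integer $t$ gives the system $tU$, of size $t^q|U|$.

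Write $L^{\mathbb C}=L+iL$. We say that $\varphi$ has a *pole of order $m$* along an affine subspace $Y\subset\mathbb C^d$ if $\varphi\le m\log\operatorname{dist}(\cdot,Y)+O(1)$ on bounded sets.

DEFINITION 2.1. A plurisubharmonic function $\varphi$ on $\mathbb C^d$ is *admissible* for $U$ if $\varphi\le\Phi$ and $\varphi$ has a pole of order $m_i$ along each $L_i^{\mathbb C}$. The *halo* of $U$ is

$$H(U)=\{z:\ \varphi(z)\le\Phi(z)-1\text{ for every admissible }\varphi\}.$$

For $F\in L_2(\mathcal X)$, put

$$W_n(F)=\inf_{|U|\le n}\|F\|_{L_2(\mathcal X\setminus H(U))}.$$

We call $H(U)$ a halo of size $|U|$. Halos are measurable, since the upper envelope of the admissible functions agrees almost everywhere with its upper semicontinuous regularization. The empty system has an empty halo. Halos grow when subspaces are added or multiplicities increased, so two halos of sizes $n$ and $n'$ lie in one of size at most $n+n'$.

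2.3. *The main theorem.* For nonincreasing sequences, write $a\preceq b$ if for every $M>0$,

$$a_n\le C_M\max_{0\le j\le n}\Big(\frac{j+1}{n+1}\Big)^Mb_j,\qquad n\ge0.\tag{2.1}$$

This relation is transitive. It carries any bound $O(n^{-\alpha}(\log n)^{p})$, $\alpha>0$, from $b$ to $a$. Write $a\approx b$ if it holds in both directions.

THEOREM 2.2. *Let $1\le\ell<d$.*

(i) *For both designs and every $F\in L_2(\mathcal X)$, $E(S^*F)\preceq W(F)$.*

(ii) *For Gaussian design and every $f\in L_2(\gamma)$, $W(Sf)\preceq E(f)$.*

(iii) *For uniform design, every open $\Omega\subset Q$, every real $\chi\in C_c^\infty(\Omega)$ and every $f\in L_2(\Omega)$, $W(S(\chi f))\preceq E(f;\Omega)$.*

*The constants do not depend on $f$ or $F$.*

COROLLARY 2.3. *Let $f\in L_2(\gamma)$, or let $f\in L_2(Q)$ have compact support in $Q$. Then*

$$E(f)\approx W(Sf).$$

*Moreover, $E(S^*F)\preceq E(f)$ whenever $|F|\le|Sf|$.*

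This follows from $S^*S=I$, with $\chi=1$ on the support of $f$ in the uniform case.

Under uniform design, we may therefore change the phases of the Fourier coefficients of $f$ at will and keep every algebraic rate. An edge is no easier for ridge functions than a random texture with the same power spectrum.

Rates are also local. Parts (i) and (iii) give $E(\chi f;Q)\preceq E(f;\Omega)$. By a partition of unity, a rate $n^{-\alpha}$ that holds near each point of $Q$ holds on each compact subset.

2.4. *Why halos?* Here is the idea. A least squares residual has an entire transform that vanishes on the $L_i^{\mathbb C}$. After normalization, the logarithm of its modulus is admissible, so the residual is small on the halo.

For the converse we need filters that remove all the ridge functions and barely move anything in space. Unlike entire functions, which have no $m$th roots, plurisubharmonic functions can be divided by $m$. An $L_2$ existence theorem then turns the quotient back into an entire function of slow growth.

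That device is due to Bombieri (1970) and Skoda (1977), and we use it in the quantitative form introduced by Demailly (1992). Sets like $H(U)$ occur in complex geometry as the forbidden regions of partial Bergman kernels [Ross and Singer (2017)]. Taking powers of a reproducing filter comes from the work of Juditsky and Nemirovski on shift-invariant signals; see Ostrovskii (2024) for an account.

**3. Proof of the main theorem.**

3.1. *Preliminaries.* Polynomials are dense in $L_2$ of every projection of either design, so we may use polynomial profiles. Let $P_L$ be the orthogonal projection onto $L$. Let $V(U)$ be the span of the polynomials $x^\nu p(P_{L_i}x)$, where $|\nu|<m_i$ and $p$ is any polynomial. For simple $U$, this is a space of sums (1.1) with $|U|$ terms. Multiplicities are obtained by letting projections coalesce, as in Oskolkov (1999).

LEMMA 3.1. *For each system $U$ there are simple systems $U_\delta$, $|U_\delta|\le|U|$, such that each element of $V(U)$ is the limit, as $\delta\to0$, of elements of $V(U_\delta)$ of bounded degree.*

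PROOF. It is enough to treat one subspace $L$ of multiplicity $m$. In coordinates $(y,y')\in L\times L^\perp$, the space is spanned by the $y'^{\,\nu}p(y)$ with $|\nu|<m$. Choose a polynomial $P$ with $\partial_{y_1}^{|\nu|}P=p$. Then

$$y'^{\,\nu}p(y)=\partial_\theta^\nu P(y_1+\theta^Ty',y_2,\dots,y_\ell)\big|_{\theta=0}.$$

Replace the derivative by forward differences on the grid $\delta\{0,\dots,m-1\}^q$. Each of its $m^q$ points contributes one subspace. □

The powers $(z^Tx)^j$, $z\in L^{\mathbb C}$, span the polynomials in $P_Lx$. Expanding the exponential therefore gives the following rule for compactly supported $h\in L_2$:

$$h\perp V(U)\iff \hat h\text{ vanishes to order }m_i\text{ on each }L_i^{\mathbb C}.\tag{3.1}$$

The same rule holds in $L_2(\gamma)$ with $\mathcal Bh$ in place of $\hat h$.

Let $B\supset Q$ be the ball of radius $d$ about the origin of $\mathbb R^d$. Fix a smooth $\varrho$ supported in the unit ball with $\int\varrho=1$. For $\zeta\in\mathbb C^d$, put

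$$\lambda_\zeta(z)=|z|^2/2-|z-\zeta|^2/2.$$

This function is the real part of a complex affine function of $z$.

3.2. *The direct estimate.*

PROPOSITION 3.2. *Let $t\ge d+1$ be an integer. Suppose that $r\perp V(tU)$, in $L_2(B)$ for uniform design or in $L_2(\gamma)$ for Gaussian design. Then, with $Sr=\hat r|_\Lambda$ in the first case,*

$$\|Sr\|_{L_2(\mathcal X\cap H(U))}\le Ce^{-t}\|r\|.$$

PROOF. *Uniform design.* For $k\in\Lambda$, let $M_k=\|r*(\varrho e_k)\|_1$. The convolution is supported in the ball of radius $d+1$. Its transform $F_k(z)=\hat r(z)\hat\varrho(z-k)$ thus satisfies $|F_k|\le M_ke^{(d+1)\Phi}$. If $M_k>0$, (3.1) shows that $t^{-1}\log|F_k/M_k|$ is admissible for $U$. In all cases,

$$|\hat r(k)|=|F_k(k)|\le e^{-t}M_k,\qquad k\in H(U).$$

By Cauchy–Schwarz and Plancherel,

$$\sum_kM_k^2\le C\int|\hat r(\xi)|^2\sum_k|\hat\varrho(\xi-k)|^2d\xi\le C\|r\|^2.$$

*Gaussian design.* Assume $r\ne0$ and let $M_\zeta=\sup_z|Sr(z)|e^{-|z-\zeta|^2/2}$. Then

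$$\log|\mathcal Br(z)|-\lambda_\zeta(z)-\log M_\zeta\le|z-\zeta|^2.$$

Since $t\ge2$, the function $\lambda_\zeta+t^{-1}(\log|\mathcal Br|-\lambda_\zeta-\log M_\zeta)$ is admissible for $U$. Evaluating it at $\zeta\in H(U)$ gives $|Sr(\zeta)|\le e^{-t}M_\zeta$.

The mean value inequality for $|\mathcal Br|^2e^{-2\lambda_z}$ bounds $|Sr(z)|^2$ by $C\int_{|w-z|\le1}|Sr(w)|^2dw$. Hence

$$M_\zeta^2\le C\int|Sr(w)|^2e^{-|w-\zeta|^2/2}dw,$$

and $\int M_\zeta^2\,d\zeta\le C\|r\|^2$. □

If $F$ is supported in $H(U)$ and $r\perp V(tU)$, then $|\langle S^*F,r\rangle|=|\langle F,Sr\rangle|\le Ce^{-t}\|F\|\|r\|$. Duality and Lemma 3.1 yield

$$E_{t^q|U|}(S^*F)\le Ce^{-t}\|F\|.\tag{3.2}$$

3.3. *The inverse estimate.* The next lemma is derived in the Appendix from theorems of Ohsawa–Takegoshi and Hörmander.

LEMMA 3.3. *Let $\psi$ be plurisubharmonic on $\mathbb C^d$ with $\psi(0)\ge-d$. There is an entire function $G$ with $G(0)=1$ and*

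$$|G(w)|\le C(1+|w|)^{d+2}\exp\Big(\sup_{|w'-w|\le1}\psi(w')\Big)$$

*that vanishes on every affine subspace of codimension $q$ along which $\psi$ has a pole of order $q$. The constant depends only on $d$.*

PROPOSITION 3.4. *Let $M\ge1$ be an integer. For all integers $m\ge m_0(M)$, all simple systems $U$ and all $g\in V(U)$,*

$$\|S(\chi g)\|_{L_2(\Lambda\setminus H(mU))}\le C_Mm^{-M}\|g\|_{L_2(\Omega)}$$

*for uniform design, and*

$$\|Sg\|_{L_2(\mathbb C^d\setminus H(mU))}\le C_Mm^{-M/2}\|g\|$$

*for Gaussian design. In the first case $m_0$ and $C_M$ depend on $\chi$ and $\Omega$.*

Neither the number of subspaces nor the angles between them enter these bounds.

PROOF. *Uniform design.* Let $k$ be any real point outside $H(mU)$. Choose $\varphi$ admissible for $mU$ with $\varphi(k)>-1$, and apply Lemma 3.3 to $\psi(w)=(q/m)\varphi(k+mw)$. We get an entire $G$ such that

$$\begin{gathered}G(0)=1,\qquad |G(w)|\le C(1+|w|)^{d+2}e^{q|\operatorname{Im}w|},\\ G((z-k)/m)=0\quad\text{for }z\in\textstyle\bigcup_iL_i^{\mathbb C}.\end{gathered}\tag{3.3}$$

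Define $\chi_k$ by $\hat\chi_k(w)=\hat\chi(w)(1-G(w/m))^M$. By the Paley–Wiener–Schwartz theorem, $\chi_k$ is smooth and supported within $qM/m$ of the support of $\chi$. For large $m$ it is therefore supported in $\Omega$.

The transform of $e_k(\chi-\chi_k)$ is divisible by $G((z-k)/m)$. By (3.1),

$$\widehat{\chi g}(k)=\langle g,e_k\chi\rangle=\langle g1_\Omega,e_k\chi_k\rangle.$$

For real $w$, (3.3) and Cauchy's estimates give $|1-G(w)|\le C|w|(1+|w|)^{d+2}$. As $\hat\chi$ decays rapidly,

$$|\hat\chi_k(w)|\le C_Mm^{-M}(1+|w|)^{-d-1}.$$

Plancherel and Cauchy–Schwarz now give

$$|\widehat{\chi g}(k)|^2\le C_Mm^{-2M}\int|\widehat{g1_\Omega}(\xi)|^2(1+|\xi-k|)^{-d-1}d\xi.$$

Sum over $k\in\Lambda\setminus H(mU)$.

*Gaussian design.* Let $\zeta\notin H(mU)$, and choose $\varphi$ admissible for $mU$ with $\varphi(\zeta)>\Phi(\zeta)-1$. Apply Lemma 3.3 to

$$\psi(w)=(q/m)(\varphi-\lambda_\zeta)(\zeta+\sqrt m\,w)\le q|w|^2/2.$$

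Then $|1-G(w)|\le C|w|e^{C|w|^2}$, and $G((z-\zeta)/\sqrt m)$ vanishes on each $L_i^{\mathbb C}$.

We have $Sg(\zeta)=\langle g,\kappa\rangle$, where $\mathcal B\kappa(z)=e^{z^T\bar\zeta-|\zeta|^2/2}$ and $|S\kappa(z)|=e^{-|z-\zeta|^2/2}$. For large $m$, the formula

$$\mathcal Bh(z)=\mathcal B\kappa(z)\big(1-G((z-\zeta)/\sqrt m)\big)^M$$

defines $h\in L_2(\gamma)$ with $|Sh(z)|\le C_Mm^{-M/2}e^{-|z-\zeta|^2/4}$. By (3.1), $\kappa-h\perp g$. Therefore

$$|Sg(\zeta)|=|\langle Sg,Sh\rangle|\le C_Mm^{-M/2}\int|Sg(z)|e^{-|z-\zeta|^2/4}dz,$$

and Young's inequality completes the proof. □

3.4. *From estimates to rates.* Call an increasing sequence of subsets $X_n$ of a normed space a *scale* if $X_0=\{0\}$ and $X_n\pm X_{n'}\subset X_{n+n'}$. The following standard telescoping lemma is proved in the Appendix.

LEMMA 3.5. *Let $(X_n)$ and $(Y_n)$ be scales and let $T$ be a bounded linear map between their spaces. Suppose that for every $M$,*

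$$\operatorname{dist}(Tg,Y_N)\le C_M\big(n/(N+1)\big)^M\|g\|,\qquad g\in X_n,\ n\ge1,\ N\ge0.$$

*Then $\operatorname{dist}(Tf,Y_n)\preceq\operatorname{dist}(f,X_n)$ for all $f$.*

PROOF OF THEOREM 2.2. The sums (1.1) with polynomial profiles form a scale. So do the elements of $L_2(\mathcal X)$ supported in a halo of size at most $n$. For (i), take $T=S^*$ and use (3.2). For (ii) and (iii), take $T=S$ and $Tg=S(\chi g)$, respectively, and use Proposition 3.4.

In each case, choosing $t$ or $m$ equal to $\lfloor(N/n)^{1/q}\rfloor$ gives the hypothesis of Lemma 3.5. If this integer is below the required threshold, then $(N+1)/n$ is bounded and the boundedness of $T$ suffices. □

**4. The shape of a halo.**

4.1. *Gaussian design in codimension one.* Suppose $\ell=d-1$. This includes ordinary ridge functions in the plane, the setting of Donoho and Johnstone (1989).

Given unit vectors $v_1,\dots,v_n\in\mathbb R^d$, with repetitions allowed, let $K(v_1,\dots,v_n)$ be the set of $z\in\mathbb C^d$ with the following property: *for some $j\ge1$, at least $j$ of the numbers $|v_i^Tz|^2$ are at most $j$.*

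THEOREM 4.1. *For $\ell=d-1$ and every $f\in L_2(\gamma)$,*

$$E_n(f)\approx\inf_{v_1,\dots,v_n}\|Sf\|_{L_2(\mathbb C^d\setminus K(v_1,\dots,v_n))}.$$

For $d=2$ and $z=x+i\xi$, every unit vector satisfies $|v^Tz|\ge|\det(x,\xi)|/|z|$. Thus $K$ never reaches points whose angular momentum $|\det(x,\xi)|$ exceeds $\sqrt n\,|z|$. This gives a necessary counterpart to the angular smoothness condition of Donoho and Johnstone.

PROOF. Let $U$ consist of the hyperplanes $v_i^\perp$ with multiplicities $m_i$. For $\zeta\in\mathbb C^d$ put

$$t_i=|v_i^T\zeta|,\qquad D_U(\zeta)=\sup_{r>0}r^{-2}\sum_{t_i\le r}m_i.$$

The corresponding set $K$ is $\{D_U\ge1\}$, and $D_{tU}=tD_U$. By Corollary 2.3, it suffices to prove

$$\{D_U>C\}\subset H(U)\subset\{D_U>c\}.$$

Suppose first that $D_U(\zeta)\le c$. Then all $t_i>0$. Put $w_i=v_i^T(z-\zeta)/v_i^T\zeta$ and

$$\varphi(z)=\lambda_\zeta(z)+\sum_im_i\log|1+w_i^3|.$$

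This function is plurisubharmonic and has the required poles. With $\rho=|z-\zeta|$,

$$\varphi(z)-\lambda_\zeta(z)\le\sum_im_i\log(1+\rho^3/t_i^3)\le c\int_0^\infty\log(1+\rho^3/r^3)\,2r\,dr.$$

The integral is a constant times $\rho^2$, so $\varphi$ is admissible for small $c$. Since $\varphi(\zeta)=\Phi(\zeta)$, we have $\zeta\notin H(U)$.

Conversely, let $\varphi$ be admissible with $\varphi(\zeta)>\Phi(\zeta)-1$. Again all $t_i>0$. For a unit vector $u\in\mathbb C^d$, the subharmonic function $w\mapsto(\varphi-\lambda_\zeta)(\zeta+wu)$ is at most $|w|^2/2$ and exceeds $-1$ at zero. It has poles of order $m_i$ at the points $-v_i^T\zeta/v_i^Tu$, which are distinct for almost every $u$. Jensen's formula gives

$$\sum_im_i\log^+(R|v_i^Tu|/t_i)\le1+R^2/2,\qquad R>0.$$

For uniform $u$, we have $|v_i^Tu|\ge c_d$ with probability at least $1/2$. Averaging yields $\sum_im_i\log^+(c_dR/t_i)\le2+R^2$. The choice $R=1$ shows that all $t_i\ge c_de^{-3}$. The choice $R=3r/c_d$ shows that $\sum_{t_i\le r}m_i\le C(1+r^2)$. Together these give $D_U(\zeta)\le C$. □

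4.2. *Uniform design.* From now on the design is uniform. The first lemma says that a plane wave which a system reproduces even roughly lies well inside its halos.

LEMMA 4.2. *There is $c_0>0$ with the following property. Let $U$ be simple and $\xi\in\mathbb R^d$, and suppose $\sup_B|e_\xi-g|\le c_0$ for some $g\in V(U)$. Then for every integer $m\ge1$, $H(mU)$ contains all real points within $c_0m$ of $\xi$.*

PROOF. Suppose such a point $k$ lies outside $H(mU)$. Take $G$ as in (3.3) and define $\mu$ by

$$\hat\mu(z)=G((z-k)/m)\,\hat\varrho((z-\xi)/m).$$

Then $\mu$ is smooth, supported in the ball of radius $(q+1)/m\le d$, and orthogonal to $V(U)$. Rescaling and (3.3) give $\|\mu\|_1\le C$ for $c_0\le1$. They also give $|\hat\mu(\xi)|\ge1-Cc_0$. But $|\hat\mu(\xi)|=|\langle\mu,e_\xi-g\rangle|\le Cc_0$, a contradiction for small $c_0$. □

LEMMA 4.3. *For $N\ge1$, $H(U)$ contains at most $C|U|N^\ell$ lattice points of norm at most $N$.*

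PROOF. We work in $L_2(B)$. Call the set of these points $X$. Apply Proposition 3.2 with a large fixed $t$, and then Lemma 3.1. This gives a simple system $U'$, $|U'|\le C|U|$, such that each $e_k$, $k\in X$, is within $\|e_k\|/4$ of $V(U')$.

Let $P$ be the orthogonal projection onto the polynomials of degree at most $C'N$. By Taylor's formula we may choose $C'$ so that $\|e_k-Pe_k\|\le\|e_k\|/4$ on $X$. Each such $e_k$ is then within $\|e_k\|/2$ of $Y=PV(U')$.

We bound $\dim Y$ by an observation going back to Logan and Shepp (1975). Conditional expectation on $B$ given $y=P_Lx$ sends $p(y)y'^{\,\nu}$ to zero if some $\nu_j$ is odd. Otherwise it sends it to a multiple of $p(y)(d^2-|y|^2)^{|\nu|/2}$. This self-adjoint operator does not raise degrees, so it commutes with $P$. Hence $P$ maps polynomials in $P_Lx$ to polynomials in $P_Lx$, and $\dim Y\le C|U|N^\ell$.

Finitely many unit cubes cover $B$, so $\sum_{k\in\Lambda}|\langle h,e_k\rangle|^2\le C\|h\|^2$. Summing over an orthonormal basis of $Y$ gives

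$$c\,\#X\le\sum_{k\in X}\|P_Ye_k\|^2\le C\dim Y.\qquad\square$$

4.3. *Complex projections.* A halo can reach frequencies far from all of its subspaces. Let $A(s)$ be a $d\times\ell$ matrix of *complex* polynomials in $s\in\mathbb C^r$, $r\ge1$. Let $Z$ be the closure of $\{A(s)b:s\in\mathbb C^r,\ b\in\mathbb C^\ell\}$, and put

$$Z_N=\{\xi\in Z\cap\mathbb R^d:\ |\xi|\le N\}.$$

PROPOSITION 4.4. *For all $N,m\ge1$, some halo of size at most $Cm^qN^r$ contains every real point within $m$ of $Z_N$.*

The set $Z$ need not contain any real subspace of dimension $\ell$.

PROOF. We first imitate $A$ by a real family. Let $p$ be the total degree of $A$, let $t_0=(i,\dots,i)$, and put $\tilde A_\eta(t)=\eta^pA((t-t_0)/\eta)$. Its coefficients are bounded for $0<\eta\le1$. Fix a polynomial $\theta$ in one variable such that $\theta-1$ vanishes to order $p+1$ at $i$ and $\theta$ vanishes to order $p+1$ at $-i$.

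Let $A_\eta(t)$ be the sum of $\theta(t_1)\tilde A_\eta(t)$ and the polynomial with conjugate coefficients. It has real coefficients and degree at most some $p'$ independent of $\eta$. For fixed $s$,

$$\eta^{-p}A_\eta(t_0+\eta s)=A(s)+O(\eta).\tag{4.1}$$

Let $T$ be a Taylor polynomial of $e^{iu}$, of degree $K\le CN$, whose error on $[-dN,dN]$ is at most $c_0/2$. For each $t$ in the real grid $\{0,\dots,p'K\}^r$, choose an $\ell$-dimensional subspace containing the range of $A_\eta(t)$. These form a simple system $U_\eta$ of size at most $CN^r$.

For $b\in\mathbb C^\ell$, the expression $T(b^TA_\eta(t)^Tx)$ is a polynomial of degree at most $p'K$ in $t$. At the grid points it belongs to $V(U_\eta)$. By Lagrange interpolation, it belongs to $V(U_\eta)$ for every *complex* $t$.

Let $X\subset Z_N$ be a finite $1$-net. By (4.1), the distance from each $\xi\in X$ to the set of vectors $A_\eta(t)b$ tends to zero with $\eta$. For small $\eta$, every $e_\xi$, $\xi\in X$, is therefore within $c_0$ of $V(U_\eta)$, uniformly on $B$. Apply Lemma 4.2 with multiplicity $\lceil2m/c_0\rceil$. □

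**5. Curved singularities.** The test object for curved edges in Candès (2003) is a smooth function cut off along a sphere. We let the sphere expand in time. Write $x=(y,\tau)\in\mathbb R^3\times\mathbb R$ and

$$f(x)=a(x)\,1_{\{|y|\le\tau\}},\tag{5.1}$$

where $a\in C_c^\infty(Q)$ does not vanish identically on the cone $|y|=\tau$.

THEOREM 5.1. *Let $d=4$ and $\ell=2$, and let $f$ be given by* (5.1).

(i) *For all $n\ge1$, $cn^{-1/2}\le E_n(f)\le Cn^{-1/2}$.*

(ii) *Fix $p,\kappa>0$. For all large $n$, every sum* (1.1) *whose $n$ terms each have norm at most $n^p$ satisfies $\|f-g\|\ge n^{-1/3-\kappa}$.*

Part (ii) applies to thresholded expansions in any frame of such ridge functions. It also applies to greedy projection pursuit, whose terms are projections of residuals and have norm at most $\|f\|$. The best rate is available only through cancellation between terms of superpolynomial size.

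The reason is that the spectrum of $f$ lies near the cone $\Gamma=\{(\omega,\sigma)\in\mathbb R^3\times\mathbb R:|\omega|=|\sigma|\}$. This cone contains no real plane, but its complexification is swept out by a one-parameter family of complex planes. The same family underlies the integral formula of Bateman (1904).

PROOF OF THEOREM 5.1. *Step 1: the spectrum.* We claim that for all $M$,

$$|\hat f(\xi)|\le C_M(1+|\xi|)^{-2}(1+\operatorname{dist}(\xi,\Gamma))^{-M}.\tag{5.2}$$

Put $y=\rho\theta$ with $\theta\in S^2$, and $\tau=\rho+v$. Then

$$\hat f(\omega,\sigma)=\int_0^\infty\!\!\int_0^\infty e^{-i\sigma(\rho+v)}\int_{S^2}e^{-i\rho\omega^T\theta}a(\rho\theta,\rho+v)\rho^2\,d\theta\,d\rho\,dv.$$

On the support of $a$, $\rho$ is bounded below. For $|\omega|\ge1$, stationary phase writes the inner integral as $|\omega|^{-1}\sum_\pm e^{\pm i\rho|\omega|}b_\pm(\rho,v;\omega)$. The $b_\pm$ are supported in a fixed compact subset of $\{\rho>0\}$, and their derivatives in $(\rho,v)$ are bounded uniformly in $\omega$.

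Integrating by parts repeatedly in $\rho$ and once in $v$ gives the bound

$$C_M|\omega|^{-1}(1+|\sigma|)^{-1}\big(1+\big||\sigma|-|\omega|\big|\big)^{-M}.$$

For $|\omega|<1$, integration by parts in $\rho$ gives $C_M(1+|\sigma|)^{-M}$. This proves (5.2).

For $D\ge1$, the shell $2^j\le|k|<2^{j+1}$ has at most $CD2^{3j}$ lattice points within $D$ of $\Gamma$. Its energy $\sum|\hat f(k)|^2$ is thus at most $C2^{-j}$. The part at distance more than $D$ from $\Gamma$ is at most $C2^{-j}D^{-8}$.

In the other direction,

$$\sum_{|k|\ge N}|\hat f(k)|^2\ge c/N,\qquad N\ge1.\tag{5.3}$$

Indeed, because of the jump, a translation by a small $h>0$ in $\tau$ changes $f$ by at least $ch$ in squared norm. By Parseval's identity and the shell bound, this change is at most $Ch^2N+4\sum_{|k|\ge N}|\hat f(k)|^2$. Take $h$ to be a small multiple of $1/N$.

*Step 2: the upper bound.* Identify $\mathbb C^4$ with the $2\times2$ matrices through

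$$(\omega,\sigma)\mapsto\begin{pmatrix}\sigma+\omega_3&\omega_1-i\omega_2\\ \omega_1+i\omega_2&\sigma-\omega_3\end{pmatrix}.$$

Points of $\Gamma$ correspond to singular matrices. Every singular matrix is a limit of matrices $(1,s)^Tb^T$ with $s\in\mathbb C$ and $b\in\mathbb C^2$. So Proposition 4.4 applies with $r=1$ and $Z\supset\Gamma$.

For $0\le j<J$, use it with $N=2^{j+1}$ and $m=2^{(J-j)/4}$. The resulting halos lie in a single halo of size at most $C\sum_{j<J}2^{(J-j)/2}2^j\le C2^J$. The energy outside it is at most

$$C\sum_{j<J}2^{-j}2^{-2(J-j)}+C2^{-J}\le C2^{-J}.$$

Theorem 2.2 gives $E_n(f)\le C(n+1)^{-1/2}$.

*Step 3: the lower bound.* By Lemma 4.3 and (5.2), a halo of size $n$ holds at most $CnN^{-2}$ of the energy in $\{|k|\ge N\}$. Take $N$ to be a large multiple of $n$ and compare with (5.3). This gives $W_n(Sf)\ge cn^{-1/2}$.

Now use $W(Sf)\preceq E(f)$ at the index $Kn$, for an integer $K$, with $M=1$:

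$$c(Kn)^{-1/2}\le\max_{j\le Kn}\frac{j+1}{Kn+1}E_j(f)\le\max\{CK^{-1}n^{-1/2},\,E_n(f)\}.$$

Here Step 2 was used for $j<n$. A large fixed $K$ proves (i).

*Step 4: bounded terms.* We may assume $\kappa<1/2$. Put $m=n^{\kappa/2}$ and fix $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$ and $\chi f=f$.

Let $h$ be a term of $g$ that depends only on $P_Lx$, and let $\Delta_\perp$ be the Laplacian along $L^\perp$. Since $\Delta_\perp^M(\chi h)=(\Delta_\perp^M\chi)h$, Parseval's identity gives

$$\sum_k\operatorname{dist}(k,L)^{4M}|\widehat{\chi h}(k)|^2\le C_M\|h\|^2.$$

Let $T$ be the set of lattice points within $m$ of one of the $n$ planes. Taking $M$ large, we see that $S(\chi g)$ has norm at most $C/n$ outside $T$. Thus

$$\|f-g\|\ge\|f-\chi g\|\ge\|Sf\|_{L_2(\Lambda\setminus T)}-C/n.\tag{5.4}$$

Every real plane $L$ contains a line in $\{\sigma=0\}$. In suitable orthonormal coordinates on $L$, the form $|\omega|^2-\sigma^2$ is therefore $u_1^2+\lambda u_2^2$. At points of norm at most $R$ and within $D$ of $\Gamma$, it has modulus at most $CRD$. For each $u_2$, this confines $u_1$ to a set of length $C(RD)^{1/2}$.

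Comparing with volume, we find that for $R\ge m$ there are at most $Cm^2R^{3/2}(m+D)^{1/2}$ lattice points of norm at most $R$ within $m$ of $L$ and within $D$ of $\Gamma$. Sum the square of (5.2) over dyadic $R$ and $D$. For $N\ge m$, the energy of $f$ in $T\cap\{|k|\ge N\}$ is at most $Cnm^3N^{-5/2}$.

If $N$ is a large multiple of $n^{2/3}m^2$, this is less than half of the lower bound in (5.3). Then (5.4) gives $\|f-g\|\ge cn^{-1/3}m^{-1}-C/n$, which proves (ii). □

**6. A minimax theorem.** As in Candès (2003), we observe $Y(dx)=f(x)\,dx+\varepsilon Z(dx)$ on $Q$, where $Z$ is now standard white noise. Fix a compact $K\subset Q$ with nonempty interior. Let $\mathcal F$ be the class of real $f$ supported in $K$ such that

$$\sum_k(1+|k|)^{2s}|\hat f(k)|^2\le1,\qquad E_n(f)\le n^{-\alpha}\quad(n\ge1).$$

We assume $s\ge s_0>0$ and $\alpha\ge s/q$. Smaller values of $\alpha$ already follow from the smoothness condition, up to constants.

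By Corollary 2.3, the second condition is in effect a condition on the moduli of the Fourier coefficients. Donoho (1993) showed that thresholding suits such classes. Let $\tilde f$ be obtained by soft thresholding the empirical coefficients in the real trigonometric basis with $|k|\le\varepsilon^{-1/s_0}$, and discarding the others. The threshold is $\varepsilon\sqrt{2\log p}$, where $p$ is the number of coefficients used.

THEOREM 6.1. *Put $1/\beta=1/\alpha+\ell/s$. For small $\varepsilon$, the minimax integrated squared error over $\mathcal F$ is at least $c(\varepsilon^2)^{2\beta/(2\beta+1)}$, and*

$$\sup_{\mathcal F}\mathbb E\|\tilde f-f\|^2\le C\log(\varepsilon^{-1})\,(\varepsilon^2)^{2\beta/(2\beta+1)}.$$

The estimator uses none of $\alpha$, $s$ and $\ell$, and it does not search for projections.

PROOF. Put $\delta=\varepsilon^{2\beta/(2\beta+1)}$, so that $\varepsilon^2\delta^{-1/\beta}=\delta^2$. Put $N=\delta^{-1/s}$.

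*Upper bound.* Let $n=\lceil\delta^{-1/\alpha}\rceil$. By Theorem 2.2, some halo of size at most $n$ misses at most $C\delta^2$ of the energy of $f$. Lemma 4.3 then gives

$$\sum_k\min(|\hat f(k)|^2,\varepsilon^2)\le CnN^\ell\varepsilon^2+C\delta^2+N^{-2s}\le C\delta^2.$$

The discarded frequencies carry energy at most $\varepsilon^2$. The oracle inequality of Donoho and Johnstone (1994), stated as (3.11) in Candès (2003), bounds the risk by $C\log(\varepsilon^{-1})(\varepsilon^2+\delta^2)$.

*Lower bound.* Let $L$ be a coordinate subspace and let $m=\lceil\delta^{-1/(\alpha q)}\rceil\le2N$. The set

$$X=\{k\in\Lambda:\ |P_Lk|\le N,\ \operatorname{dist}(k,L)\le c_0m\}$$

has at least $cm^qN^\ell\ge c\delta^{-1/\beta}$ points. By Lemma 4.2 it lies in a halo of size $m^q$.

Fix a smooth nonzero $\chi$ supported in $K$ with $0\le\chi\le1$. If $h$ is a real trigonometric polynomial with spectrum in $X$, Theorem 2.2 gives $E(\chi h)\preceq E(h)\preceq W(Sh)$. Hence

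$$E_n(\chi h)\le C(m^q/n)^\alpha\|h\|\le C\delta^{-1}n^{-\alpha}\|h\|.$$

The Sobolev norm of $\chi h$ is at most $CN^s\|h\|=C\delta^{-1}\|h\|$.

On this space of polynomials, the quadratic form $\|\chi h\|^2$ has eigenvalues in $[0,1]$ and trace $\|\chi\|^2\#X$. At least $\|\chi\|^2\#X/2$ of the eigenvalues are therefore at least $\|\chi\|^2/2$. It follows that $\mathcal F$ contains a ball of radius $c\delta$ in a subspace of dimension at least $c\delta^{-1/\beta}$.

That ball contains all sums $\sum_{j\le D}\pm h_j$ of $D\ge c'\delta^{-1/\beta}$ orthogonal functions of norm $\varepsilon$. By Assouad's lemma [Candès (2003), Lemma 5.2], the minimax risk over these sums is at least $cD\varepsilon^2\ge c''\delta^2$. □

**7. Discussion.** Theorem 2.2 replaces an optimization over arbitrary profiles, with unlimited cancellation, by a covering problem for $|Sf|^2$. We close with its limits.

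7.1. *Choice of model.* The Gaussian theorem applies to all of $L_2(\gamma)$. The uniform theorem is an interior result and does not cover boundary effects such as those found by Oskolkov (1999). All constants depend on $d$, so the results concern fixed dimension. Theorem 6.1 is proved only in the white noise model.

7.2. *Computing halos.* We have an exact elementary description of halos only in the setting of Theorem 4.1. Proposition 4.4 shows that a general description must account for complex algebraic families, and Theorem 5.1 shows that ignoring them changes exponents. That example uses $\ell=2$ and says nothing against thresholding when $\ell=1$. We do not know whether algebraic families explain all such gains, or whether a nearly optimal system can be found quickly.

## APPENDIX

PROOF OF LEMMA 3.3. We use two published theorems.

(a) If $\psi$ is plurisubharmonic on the unit ball of $\mathbb C^d$ and $\psi(0)>-\infty$, there is a holomorphic $G_0$ on that ball with $G_0(0)=1$ and $\int|G_0|^2e^{-2\psi}\le C_de^{-2\psi(0)}$. This is extension from a point in Ohsawa and Takegoshi (1987).

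(b) If $\phi$ is plurisubharmonic on $\mathbb C^d$ and $\eta$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\eta|^2e^{-\phi}<\infty$, then $\bar\partial u=\eta$ has a solution with $\int|u|^2e^{-\phi}(1+|w|^2)^{-2}\le\int|\eta|^2e^{-\phi}$ [Hörmander (1990), Theorem 4.4.2].

Take $G_0$ from (a). Fix a smooth $\theta$ with compact support in the open unit ball and equal to $1$ for $|w|\le1/2$. Apply (b) with $\eta=G_0\bar\partial\theta$ and $\phi=2\psi+2d\log|w|$. This gives

$$\int|u|^2e^{-2\psi}|w|^{-2d}(1+|w|^2)^{-2}\le C.$$

Near zero, $u$ is holomorphic, $\psi$ is bounded above and $|w|^{-2d}$ is not integrable. Hence $u(0)=0$. The function $G=\theta G_0-u$ is entire, has $G(0)=1$, and satisfies

$$\int|G|^2e^{-2\psi}(1+|w|^2)^{-d-2}\le C.$$

The pointwise bound follows from the mean value inequality on unit balls. If $\psi$ has a pole of order $q$ along $Y$, of complex codimension $q$, then locally $e^{-2\psi}\ge c\operatorname{dist}(\cdot,Y)^{-2q}$. This is not integrable near any point of $Y$, so $G$ vanishes on $Y$. □

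PROOF OF LEMMA 3.5. The case $n=0$ is the boundedness of $T$. Fix $M$ and $n\ge1$, let $2^J\le n<2^{J+1}$, and take any

$$K>\max_{j\le n}\Big(\frac{j+1}{n+1}\Big)^M\operatorname{dist}(f,X_j).$$

Put $g_{-1}=0$. For $0\le i\le J$, choose $g_i\in X_{2^i}$ with $\|f-g_i\|\le K2^{(J+1-i)M}$; this inequality also holds for $i=-1$. Then $h_i=g_i-g_{i-1}$ lies in $X_{2^{i+1}}$ and has norm at most $C_MK2^{(J-i)M}$.

Let $N_i=\lfloor n2^{-(J-i)/2}/4\rfloor$. Then $\sum_iN_i\le n$ and $2^{i+1}/(N_i+1)\le8\cdot2^{-(J-i)/2}$. The hypothesis, with exponent $2M+2$, gives

$$\operatorname{dist}(Th_i,Y_{N_i})\le C_MK2^{-(J-i)}.$$

Adding these errors and $\|T(f-g_J)\|\le C_MK$ shows that $\operatorname{dist}(Tf,Y_n)\le C_MK$. □
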